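# The Three-Halves Variance Function in One-step Local Quasi-Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The limiting distribution of a local quasi-likelihood estimator does not involve the variance function used in the fit. That function can therefore be chosen to suit the Newton–Raphson algorithm, and we ask how to choose it. For a smooth link $g$, we show that $V=(g')^{-3/2}$ is, up to a constant, the only smooth choice for which one step cubes the error of a consistent initial estimator. A single step from the Nadaraya–Watson estimator then has the limiting distribution of the local linear likelihood estimator. For binary responses, no step with observation-wise weights and residuals has higher order unless the link is fractional linear. For the logit and log links, the same choice removes the convergence problem of local linear fitting. Whenever the criterion has a unique maximizer, the undamped iteration converges to it from every starting value, for every design and all nonnegative kernel weights. The logistic likelihood lacks this property. The restriction on the degree is sharp: for every degree above one, there are weighted binary data on which the iteration cycles.

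**Keywords and Phrases.** Nonparametric regression, one-step estimation, working variance function, global convergence, exponential loss, Schwarzian derivative.

## 1 Introduction

Backfitting, cross-validation and the bootstrap call a univariate smoother many times, and the individual fits are rarely inspected. The smoother must therefore be cheap and reliable. For binary and count data the standard choice is local quasi-likelihood (Fan, Heckman and Wand, 1995), which requires an iteration that need not converge. Fan and Chen (1999) replaced the iteration by one Newton–Raphson step from a least-squares fit, and proved that the limiting distribution is unchanged.

Their limit depends on the link $g$ and on the true conditional variance, but not on the variance function $V$ that defines the criterion. In parametric regression a wrong $V$ costs efficiency. In a shrinking window the mean is nearly constant, and the cost disappears. The Newton step, however, still depends on $V$. Which variance function is best for that step? We have not seen this question raised. Two different requirements, one local and one global, are both met by
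$$V_*(m)=g'(m)^{-3/2}.$$

The first concerns the initial estimator. Let $r_n$ be the rate of convergence of the fully iterative estimator. Fan and Chen assume an initial error of order $r_n$. A Newton step squares the error, so $o(r_n^{1/2})$ is the usual requirement (Robinson, 1988). Linke (2015, Theorem 3) shows that it is necessary for scalar M-estimators with a nondegenerate quadratic term. She also reviews the known remedies for slower starts, namely further steps or additional correction terms. We show that under standard smoothness conditions $V_*$ weakens the requirement to $o(r_n^{1/3})$ with neither remedy, and that no other variance function does so at all values of the mean. For binary data the cubic order cannot be exceeded by observation-wise reweighting, unless the link is fractional linear. The gain is enough to start a local linear fit from a local constant.

The second concerns convergence. Available guarantees modify the Newton step. Böhning and Lindsay (1988) replace the Hessian by a fixed bound, a device that Fan and Zhang (2005) apply to local logistic regression. Karimireddy, Stich and Jaggi (2018) use damping or trust regions, and Doikov (2023) uses a ridge proportional to the norm of the gradient. We show that with $V_*$ and the logit or log link, local linear fitting needs no modification. The iteration converges from every starting value whenever the maximizer exists and is unique. To our knowledge this is the first such guarantee for undamped Newton–Raphson in binary or count regression with an intercept and an arbitrary covariate. For binary data with arbitrary weights, it holds if and only if the degree is at most one.

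Some ingredients are classical. For a given $V$, the link satisfying $g'\propto V^{-2/3}$ removes the expected third derivative of the log-likelihood (Anscombe, 1964; Hougaard, 1982). We keep the link and solve this relation for $V$. In one variable, Newton's method applied to $\phi/\sqrt{\phi'}$ is Halley's method, whose error constant is a Schwarzian derivative (Bateman, 1938; see also Scavo and Thoo, 1995). For the logit link our criterion is the exponential loss of boosting (Friedman, Hastie and Tibshirani, 2000; Buja, Stuetzle and Shen, 2005).

Section 2 defines the estimators and Section 3 gives their asymptotic properties. Section 4 derives explicit formulas for logistic and Poisson regression. Section 5 treats global convergence, and Section 6 discusses limitations. Conditions and proofs are in the Appendix.

## 2 One-step estimation with a working variance function

### 2.1 Local quasi-likelihood

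Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample with design density $f$ and regression function $m(x)=E(Y|X=x)$. We estimate $\eta=g(m)$, where $g$ is an increasing link with inverse $G$. A positive *working* variance function $V$ defines the quasi-likelihood $Q$ by $\partial Q(\mu,y)/\partial\mu=(y-\mu)/V(\mu)$. We assume no relation between $V$ and $\mathrm{var}(Y|X)$. On the link scale the quasi-score is
$$q_1(t,y)=\frac{\partial}{\partial t}Q\{G(t),y\}=\{y-G(t)\}\,\omega(t),\qquad \omega=\frac{G'}{V(G)}. \tag{2.1}$$
The choice $V=V_*$ corresponds to $\omega=(G')^{-1/2}$.

Fix a point $x$, a kernel $K$, a bandwidth $h$ and a degree $p$. Put $U_i=(X_i-x)/h$, $z(u)=(1,u,\dots,u^p)^T$ and $z_i=z(U_i)$. The local quasi-likelihood is
$$\ell(\theta)=\frac1{nh}\sum_{i=1}^n K(U_i)\,Q\{G(\theta^Tz_i),Y_i\},$$
and its maximizer estimates
$$\theta_0=\big(\eta(x),\,h\eta'(x),\dots,h^p\eta^{(p)}(x)/p!\big)^T .$$

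### 2.2 The Newton step

The Newton map is
$$N(\theta)=\theta-\ell''(\theta)^{-1}\ell'(\theta).$$
For an initial estimator $\tilde\theta$, the one-step estimator of Fan and Chen is $N(\tilde\theta)$. We use the observed Hessian, as they do. The map commutes with invertible linear changes of parameter, so the scaling by powers of $h$ is immaterial.

The simplest initial estimator is the *local constant start*
$$\tilde\theta=\big(g(\bar m),0,\dots,0\big)^T,\qquad \bar m=\frac{\sum K(U_i)Y_i}{\sum K(U_i)}. \tag{2.2}$$
Unlike a least-squares polynomial fit, $\bar m$ never leaves the convex hull of the responses.

## 3 Asymptotic properties

Let $\mu_j=\int u^jK$, $S=\int zz^TK$, $S^*=\int zz^TK^2$ and $r_n=h^{p+1}+(nh)^{-1/2}$. Define
$$Z_n=\frac{g'\{m(x)\}}{nhf(x)}\,S^{-1}\sum_{i=1}^nK(U_i)\,z_i\{Y_i-G(\theta_0^Tz_i)\}.$$
This vector does not involve $V$. Under Conditions (1)–(5) of the Appendix, Taylor's formula and Lyapunov's theorem give
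$$EZ_n=\frac{\eta^{(p+1)}(x)}{(p+1)!}S^{-1}(\mu_{p+1},\dots,\mu_{2p+1})^Th^{p+1}+o(h^{p+1}),$$
and show that $\sqrt{nh}\,(Z_n-EZ_n)$ is asymptotically normal with covariance
$$g'\{m(x)\}^2\,\mathrm{var}(Y|X=x)\,S^{-1}S^*S^{-1}/f(x).$$
This is the limit in Theorem 1 of Fan and Chen. We therefore call $\hat\theta$ *first-order equivalent* to the local likelihood estimator if
$$\hat\theta-\theta_0=Z_n+o_P(r_n).$$

For a vector $e$, put $P_k(e)=S^{-1}\int z(u)\{e^Tz(u)\}^kK(u)\,du$. Also put
$$c=\frac12\Big(\log\frac{G'^{\,3}}{V(G)^2}\Big)',\qquad s=\frac{G'''}{G'}-\frac32\Big(\frac{G''}{G'}\Big)^2 .$$
The function $s$ is the Schwarzian derivative of $G$. The function $c$ vanishes identically if and only if $V$ is a constant multiple of $V_*$.

**Theorem 1.** Assume Conditions (1)–(5), and let $e=\tilde\theta-\theta_0=o_P(1)$.

(a) For any $V$,
$$N(\tilde\theta)-\theta_0=Z_n+c\{\eta(x)\}P_2(e)+o_P(r_n+|e|^2).$$
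If $c\{\eta(x)\}\ne0$, then $N(\tilde\theta)$ is first-order equivalent if and only if $|e|=o_P(r_n^{1/2})$.

(b) For $V=V_*$,
$$N(\tilde\theta)-\theta_0=Z_n-\tfrac16s\{\eta(x)\}P_3(e)+o_P(r_n+|e|^3).$$
Thus $|e|=o_P(r_n^{1/3})$ suffices for first-order equivalence. It is also necessary if $s\{\eta(x)\}\neq0$.

For a local linear fit with $h\asymp n^{-1/5}$, the permitted initial error grows from $o(n^{-1/5})$ to $o(n^{-2/15})$. When $\eta'(x)\ne0$, the local constant start has error of exact order $n^{-1/5}$. It meets the second requirement and just misses the first.

**Corollary 1.** Assume Conditions (1)–(5).

(a) For $p=1$, one step from (2.2) satisfies
$$N(\tilde\theta)-\theta_0=Z_n+\big(c\{\eta(x)\}\,\mu_2h^2\eta'(x)^2,\ 0\big)^T+o_P(r_n).$$
When $h\asymp n^{-1/5}$, it is first-order equivalent for every smooth $\eta$ if and only if $V\propto V_*$.

(b) For $V=V_*$ and any $p\geq1$, $k$ steps from (2.2) give a first-order equivalent estimator whenever $3^k>p+1$.

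(c) If $\ell$ is concave, then with probability tending to one it has a unique maximizer, and this maximizer is first-order equivalent.

Part (c) is essentially the theorem of Fan, Heckman and Wand (1995), and is included for use in Section 5.

For the likelihood with a canonical link, $V(G)=G'$ and $2c=G''/G'$. The bias of the intercept in (a) is then $\frac12\mu_2h^2g'(m)m''$. So one likelihood step from a local constant merely reproduces the bias of least squares. One step with $V_*$ gives the local likelihood bias $\frac12\mu_2h^2\eta''$.

One may hope to do better by giving up quasi-likelihood. Consider any update
$$\tilde\theta+\Big\{\sum K(U_i)\,w(\tilde\theta^Tz_i,Y_i)\,z_iz_i^T\Big\}^{-1}\sum K(U_i)\,\psi(\tilde\theta^Tz_i,Y_i)\,z_i \tag{3.1}$$
with fixed functions $w$ and $\psi$. This class contains Newton–Raphson and Fisher scoring for every $V$. Let $Y$ be binary, let $\eta$ be constant, and start from $(t,0,\dots,0)^T$. If $E_\eta w(t,Y)\ne0$, the updated intercept converges in probability to
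$$M(t,\eta)=t+\frac{E_\eta\psi(t,Y)}{E_\eta w(t,Y)} .$$

**Theorem 2.** Let $G$ satisfy Condition (5).

(a) Let $Y$ be binary, $0<G(t)<1$ and $E_tw(t,Y)\neq0$. If $M(t,\eta)=\eta+o(|\eta-t|^3)$ as $\eta\to t$, then $s(t)=0$.

(b) If $s\equiv0$, that is, if the link is fractional linear, then $\ell$ is quadratic for $V=V_*$. One step is then exact whenever the Hessian is nonsingular.

We have $s=-1/2$ for the logit and log links and $s(t)=-1-t^2/2$ for the probit link. For these links, $V_*$ attains the highest order available in (3.1). Part (b) includes the known explicit solution of inverse Gaussian regression with the reciprocal link (Whitmore, 1983).

## 4 Applications to specific models

In this section $p=1$ and $\theta=(a,b)^T$.

### 4.1 Logistic regression

For the logit link, $V_*(m)=\{m(1-m)\}^{3/2}$ and $q_1(t,y)=ye^{-t/2}-(1-y)e^{t/2}$. Maximizing $\ell$ amounts to minimizing the convex function
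$$F(a,b)=\sum_{i=1}^n\big\{A_ie^{-(a+bU_i)/2}+B_ie^{(a+bU_i)/2}\big\}, \tag{4.1}$$
where $A_i=K(U_i)Y_i$ and $B_i=K(U_i)(1-Y_i)$.

The Newton increment is a weighted least-squares line. Each term of (4.1) serves as its own weight. The response is $+2$ for the $A$ terms and $-2$ for the $B$ terms.

Suppose that $\sum A_i$ and $\sum B_i$ are positive and that at least two distinct design points have positive weight. Let $\bar u_A$ and $v_A$ be the mean and variance of the $U_i$ under the weights $A_i$, and define $\bar u_B$ and $v_B$ likewise. At the start (2.2) the two groups of terms have equal total weight. One step therefore gives
$$\hat b=\frac{4(\bar u_A-\bar u_B)}{2v_A+2v_B+(\bar u_A-\bar u_B)^2},\qquad
\hat\eta(x)=\log\frac{\sum A_i}{\sum B_i}-\frac{\bar u_A+\bar u_B}{2}\,\hat b. \tag{4.2}$$
By Corollary 1, this estimator has the limiting distribution of the local linear logistic likelihood estimator.

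Formula (4.2) uses only the six sums $\sum K(U_i)U_i^j$ and $\sum K(U_i)U_i^jY_i$ for $j=0,1,2$. Local linear least squares uses five of them. Thus binning and updating algorithms (Fan and Marron, 1994) apply directly. A step from the least-squares start, in contrast, needs a second pass through the window, with an exponential evaluated at each observation.

### 4.2 Poisson regression

For the log link, $V_*(m)=m^{3/2}$ and $q_1(t,y)=ye^{-t/2}-e^{t/2}$. The criterion is again (4.1), now with $A_i=K(U_i)Y_i$ and $B_i=K(U_i)$. Formula (4.2) and its limiting distribution carry over. The responses need only be nonnegative, so overdispersed counts are covered as well.

## 5 Convergence of the fully iterative method

Newton–Raphson for the logistic likelihood is known to be capable of diverging, and natural starting values do not prevent this. Take twenty observations at $x$, of which one is a success. Add one success and one failure at a second point whose kernel weight is positive and no larger than $K(0)$. The maximum likelihood estimate exists. In terms of the two fitted logits the iteration decouples, and the logit at the second point follows
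$$t\mapsto t-\sinh t .$$
This diverges for $|t|\ge2.2$, because then $\sinh|t|>2|t|$. The local constant start gives $t\le-\log10<-2.3$. The least-squares substitution start, without ridge or shrinkage, gives $t=180/19-\log19>6$.

Nothing of this kind happens with $V_*$. Say that the data *overlap* if, among the pairs $(i,j)$ with $A_iB_j>0$, the difference $U_j-U_i$ takes both signs.

**Theorem 3.** Let $U_i$ be arbitrary real numbers and let $A_i,B_i\geq0$. The function (4.1) has a unique minimizer if and only if the data overlap. In that case the undamped Newton–Raphson iteration is well defined and converges to the minimizer from every starting value in $\mathbb R^2$.

No model is assumed in Theorem 3. The Hessian at the minimizer is positive definite, so the convergence is eventually quadratic. Under Conditions (1)–(5), the limit is first-order equivalent by Corollary 1(c). The theorem also covers fits with offsets $o_i$, as in backfitting, since these only multiply $A_i$ and $B_i$ by $e^{-o_i/2}$ and $e^{o_i/2}$.

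The proof does not rely on a decrease of the criterion. Whatever the intercept, the slope takes between zero and two Newton steps for a fixed function of one variable. That function has a strictly convex second derivative, which rules out persistent oscillation for step lengths up to two.

For $p=0$ with both totals positive, the error follows $e\mapsto e-2\tanh(e/2)$ and also tends to zero. These two degrees are the only ones with such a guarantee.

**Theorem 4.** Take the logit link and $V=V_*$. For every $p\ge2$ there are binary data and positive kernel weights, symmetric about $x$, such that $\ell$ has a unique maximizer and the Newton map has an orbit of period eight.

## 6 Concluding remarks

In local fitting, the link determines the leading bias, while the variance function governs the behavior of the algorithm. For local linear logistic and Poisson regression, the three-halves choice gives an explicit one-step estimator and an iteration that needs no safeguard.

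The statistical equivalence is a first-order statement as $h\to0$. With a fixed bandwidth, or with offsets that vary within the window, $V_*$ can be less efficient than the true variance function. Theorem 3 gives no bound on the number of iterations, and windows without overlap still need regularization. We make no claim about finite-sample risk.

## Appendix: Proofs

The asymptotic results use the following conditions.

1. The functions $f$, $\eta^{(p+1)}$ and $\mathrm{var}(Y|X=\cdot)$ exist near $x$ and are continuous at $x$. Both $f(x)$ and $\mathrm{var}(Y|X=x)$ are positive.
2. For some $\varepsilon>0$, $E(|Y|^{2+\varepsilon}|X=\cdot)$ is bounded near $x$.
3. $K$ is a bounded symmetric probability density with bounded support.
4. $h\to0$ and $nh\to\infty$.
5. On an open interval containing $\eta(x)$, $G$ is $C^4$ with $G'>0$. On its image, $V$ is positive and $C^3$.

**Proof of Theorem 1.** Write $\langle W\rangle=(nh)^{-1}\sum K(U_i)W_i$. Put $t_i=\theta_0^Tz_i$, $d_i=e^Tz_i$ and $\xi_i=Y_i-G(t_i)$. Within the window, $t_i\to\eta(x)$ uniformly and $|d_i|\le C|e|$.

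For nonrandom functions $\phi_n$ bounded by $b_n$ on the support of $K$, the average $\langle\phi_n(U)\xi\rangle$ has mean $O(b_nh^{p+1})$ and variance $O\{b_n^2/(nh)\}$. Hence, for continuous $\phi$ and integers $k\ge0$,
$$\langle U^k\xi\rangle=O_P(r_n),\qquad \langle U^k\phi(t)\xi\rangle=\phi\{\eta(x)\}\langle U^k\xi\rangle+o_P(r_n). \tag{A.1}$$
Similar moment calculations give
$$\langle U^k\phi(t)\rangle=f(x)\phi\{\eta(x)\}\mu_k+o_P(1),\qquad\langle|\xi|\rangle=O_P(1). \tag{A.2}$$

By (2.1),
$$q_1(t_i+d,Y_i)=\xi_i\,\omega(t_i+d)+\chi_{t_i}(d),\qquad \chi_t(d)=\{G(t)-G(t+d)\}\,\omega(t+d).$$
Put $\rho=G'\omega$. Since $c=G''/(2G')+\omega'/\omega$, differentiation gives
$$\chi_t(0)=0,\qquad\chi_t'(0)=-\rho(t),\qquad\chi_t''(0)=-2c(t)\rho(t).$$
By (A.1) and (A.2),
$$-\ell''(\tilde\theta)=-\big\langle zz^T\{\xi\omega'(t+d)+\chi_t'(d)\}\big\rangle=f(x)\rho\{\eta(x)\}S+o_P(1). \tag{A.3}$$
This holds uniformly for $e$ in any shrinking ball. In particular, the step is defined with probability tending to one. Moreover,
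$$-\ell''(\tilde\theta)\{N(\tilde\theta)-\theta_0\}=\big\langle z\xi\{\omega(t+d)-d\,\omega'(t+d)\}\big\rangle+\big\langle z\{\chi_t(d)-d\,\chi_t'(d)\}\big\rangle. \tag{A.4}$$

To both terms we apply the expansion
$$\phi(d)-d\phi'(d)=\phi(0)-\tfrac12\phi''(0)d^2-\tfrac13\phi'''(0)d^3+o(|d|^3).$$
By Condition (5), the remainder is uniform in $t$ near $\eta(x)$.

In the first term, $d^2$ and $d^3$ are polynomials in $U$ whose coefficients can be taken outside the average. Thus (A.1) applies even though $e$ depends on the data. The first term equals
$$\omega\{\eta(x)\}\langle z\xi\rangle+o_P(r_n+|e|^3).$$
The second term equals
$$f(x)\,(c\rho)\{\eta(x)\}\,SP_2(e)+o_P(|e|^2).$$
Together with (A.3), these give the expansion in (a).

For $V=V_*$ we have $\chi_t''(0)=0$ for every $t$. Substituting $\omega=(G')^{-1/2}$ gives
$$\chi_t'''(0)=-(G'''\omega+3G''\omega'+3G'\omega'')(t)=\tfrac12\rho(t)s(t).$$
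The second term of (A.4) is then $-\frac16f(x)(\rho s)\{\eta(x)\}SP_3(e)+o_P(|e|^3)$. This proves the expansion in (b).

For necessity, note that the first coordinate of $SP_2(e)$ is $e^TSe$, and that
$$e^TSP_3(e)=\int(e^Tz)^4K\ge(e^TSe)^2.$$
Since $S$ is positive definite, $|P_k(e)|\ge C^{-1}|e|^k$ for $k=2,3$. When the coefficient of $P_k$ is nonzero, first-order equivalence therefore forces $|e|^k=o_P(r_n+|e|^k)$, that is, $|e|^k=o_P(r_n)$. ∎

**Proof of Corollary 1.** We have
$$\langle1\rangle\{\bar m-m(x)\}=\langle\xi\rangle+hm'(x)\langle U\rangle+O_P(h^2)=O_P(r_n)+o_P(h).$$
For $p=1$ it follows that $e=(0,-h\eta'(x))^T+O_P(r_n)+o_P(h)$. Hence $|e|^2=O_P(r_n)$ and
$$P_2(e)=(\mu_2h^2\eta'(x)^2,0)^T+o_P(r_n).$$
This gives the expansion in (a). When $h\asymp n^{-1/5}$ we have $h^2\asymp r_n$, so equivalence for every $\eta$ means $c\equiv0$.

For (b), the initial error is $O_P(h+r_n)$. By induction with Theorem 1(b), the error after $k$ steps is $Z_n+O_P(h^{3^k})+o_P(r_n)$.

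For (c), use $\ell'(\theta_0)=O_P(r_n)$ and (A.3) on the ball $|e|\le r_n^{1/2}$. With probability tending to one, $\ell$ is strictly concave on this ball and is smaller on its boundary than at its center. By concavity it has a unique global maximizer, which lies in the ball. This maximizer is a fixed point of $N$. Theorem 1(a) gives $|e|=O_P(r_n)$ and then $e=Z_n+o_P(r_n)$. ∎

**Proof of Theorem 2.** For binary $Y$, both expectations in $M(t,\eta)$ are affine in $G(\eta)$. Thus $M(t,\cdot)=R\circ G$ for a fractional linear map $R$ that is finite near $G(t)$. By hypothesis, $R\circ G$ agrees with the identity to third order at $t$. So $R$ is nonconstant, and the Schwarzian of $R\circ G$ vanishes at $t$. Composing with a nonconstant fractional linear map on the left does not change the Schwarzian. Hence $s(t)=0$.

If $s\equiv0$, then $G=L_1/L_2$ for affine functions $L_1,L_2$, and $G'\propto L_2^{-2}$. For $V_*$ this gives $q_1(t,y)\propto yL_2(t)-L_1(t)$, which is affine in $t$. ∎

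**Proof of Theorem 3.** If all $A_i$ or all $B_i$ vanish, there is no overlap and no unique minimizer. Otherwise, rename $(a/2,b/2)$ as $(a,b)$ and put
$$A(b)=\sum A_ie^{-bU_i},\qquad B(b)=\sum B_ie^{bU_i},\qquad r=a+\tfrac12\log\frac{B(b)}{A(b)}.$$
Then $F=2\sqrt{T(b)}\cosh r$, where
$$T(b)=A(b)B(b)=\sum_{i,j}A_iB_je^{b(U_j-U_i)}.$$
Without overlap $T$ is monotone, so $F$ has no unique minimizer. With overlap, $T''>0$, $T''''>0$, and $T\to\infty$ in both directions. Hence $T$ has a unique minimizer $\hat b$, and $F$ is minimized exactly at $b=\hat b$, $r=0$. Overlap also provides two distinct design points, so the Hessian of $F$ is everywhere positive definite.

*Step 1: the slope update.* Let $\bar u_A,v_A$ now be the mean and variance of the $U_i$ under the weights $A_ie^{-bU_i}$, and let $\bar u_B,v_B$ be those under $B_ie^{bU_i}$. With $\Delta=\bar u_B-\bar u_A$,
$$T'/T=\Delta,\qquad T''/T=v_A+v_B+\Delta^2 .$$
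The $B$ terms carry the fraction $\pi=e^r/(2\cosh r)$ of $F$. The Newton increment $(\delta_a,\delta_b)$ is the weighted least-squares line for the response $+1$ on the $A$ terms and $-1$ on the $B$ terms. The covariance of the response with $U$ is $-2\pi(1-\pi)\Delta$. The variance of $U$ is $(1-\pi)v_A+\pi v_B+\pi(1-\pi)\Delta^2$. Therefore
$$\delta_b=-\frac{2\Delta}{v_A/\pi+v_B/(1-\pi)+\Delta^2}=-\tau\,\frac{T'(b)}{T''(b)},\qquad 2\min(\pi,1-\pi)\le\tau\le2. \tag{A.5}$$
So, whatever the intercept, the new slope lies between $b$ and
$$\Phi(b)=b-2T'(b)/T''(b).$$

*Step 2: no mutual overshoot.* There are no points $\alpha<\beta$ with $\Phi(\alpha)\ge\beta$ and $\Phi(\beta)\le\alpha$. Indeed, these inequalities say that
$$-T'(\alpha)\ge\tfrac12(\beta-\alpha)T''(\alpha),\qquad T'(\beta)\ge\tfrac12(\beta-\alpha)T''(\beta).$$
Adding them gives
$$\int_\alpha^\beta T''\ \ge\ (\beta-\alpha)\,\frac{T''(\alpha)+T''(\beta)}2,$$
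which contradicts the strict convexity of $T''$.

*Step 3: the slopes converge.* The argument is in the spirit of Coppel's (1955) theorem on interval maps without two-cycles.

We have $|\Phi(b)-b|\le2/|\Delta(b)|$, and $\Delta$ is increasing with its only zero at $\hat b$. Since $\Phi$ is continuous, $|\Phi(b)-b|$ is bounded by a constant $C$. Each step is directed toward $\hat b$. The iterates therefore satisfy $|b_k-\hat b|\le\max(|b_0-\hat b|,C)$.

Suppose that $\alpha_0=\liminf b_k<\limsup b_k=\beta_0$. Then no $b_k$ equals $\hat b$, since the slope would stay there. By reflection we may assume $\beta_0>\hat b$. The sequence decreases while it is above $\hat b$. As it does not converge, it falls below $\hat b$ infinitely often, and the largest term of each excursion above $\hat b$ is the first.

Hence, along a subsequence, $b_k<\hat b$, $b_{k+1}\to\beta_0$ and $b_k\to\alpha\in[\alpha_0,\hat b]$. By Step 1, $\Phi(\alpha)\ge\beta_0$. Since $\Phi(\hat b)=\hat b$, we get $\alpha<\hat b$, and so $\alpha_0<\hat b$. The reflected argument gives $\beta\in(\hat b,\beta_0]$ with $\Phi(\beta)\le\alpha_0$. The pair $\alpha,\beta$ contradicts Step 2. Thus $b_k$ converges to some $b_\infty$, and $\delta_b\to0$.

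*Step 4: the limit.* The least-squares line passes through the weighted means. Hence $\delta_a+\delta_b\bar u=1-2\pi=-\tanh r$, where $|\bar u|\le\max|U_i|$. The derivative of $\frac12\log(B/A)$ is also bounded by $\max|U_i|$. Consequently $r_{k+1}=r_k-\tanh r_k+o(1)$, and
$$|r_{k+1}|\le|r_k|-\tanh|r_k|+o(1).$$
Fix $\varepsilon>0$. Eventually the last term is below $\frac12\tanh\varepsilon$. From then on, $|r_k|$ falls by at least $\frac12\tanh\varepsilon$ at each step while it exceeds $\varepsilon$. Once at most $\varepsilon$ it remains so, because $r-\tanh r$ is increasing.

Thus $r_k\to0$ and $\pi_k\to1/2$. By (A.5), $\liminf\tau_k\ge1$. Since $\delta_b\to0$, we conclude that $T'(b_\infty)=0$, that is, $b_\infty=\hat b$. ∎

**Proof of Theorem 4.** After halving the parameters, the criterion to be minimized is
$$\sum_i w_i\exp\{(1-2Y_i)P(U_i)\}$$
over polynomials $P$ of degree at most $p$, with weights $w_i>0$. For any sum $\sum w_ie^{\lambda_i(\theta)}$ with linear forms $\lambda_i$, the Newton equations for a step from $\theta$ to $\theta'$ are
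$$\sum_iw_ie^{\lambda_i(\theta)}\{1+\lambda_i(\theta'-\theta)\}\,\lambda_i=0. \tag{A.6}$$

We use the Poincaré–Miranda theorem (Kulpa, 1997): a continuous map from a box in $\mathbb R^k$ to $\mathbb R^k$ has a zero if, for each $j$, its $j$th component has opposite signs on the two faces orthogonal to the $j$th axis. Strict sign conditions survive small uniform perturbations.

*Step 1: a two-parameter problem.* Consider forms $\sigma|u|^{p-1}(a+bu)$ in $\theta=(a,b)$. For small $\delta>0$, use ten terms:

| $u$ | $\sigma$ | weight of each point |
|---|---|---|
| $\pm1$ | $+1$ | $1/2$ |
| $\pm\delta$ | $-1$ | $\delta^{1-p}/2$ |
| $\pm1/(j\delta)$, $j=1,2,3$ | $-1$ | $w_j$ |

Their sum is even in $b$. It therefore suffices to find successive iterates $\theta_j=(a_j,b_j)$, $j=1,\dots,4$, followed by $\theta_5=(a_1,-b_1)$. The three far pairs will hold the slope almost fixed for three steps, and the fourth step will reverse its sign.

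The form at $u=-1/(j\delta)$ is $\lambda_j(a,b)=(j\delta)^{-p}(b-j\delta a)$. Put $\Lambda=\delta^{-1/2}$. Take as unknowns
$$v=(a_1,\dots,a_4,\gamma_1,\gamma_2,\gamma_3,b),$$
ranging over a compact set on which $a_1>a_2>a_3>a_4$, $\gamma_j>0$ and $b>0$. Set $b_4=b$, and for $j\le3$ define $b_j$ and $w_j$ by
$$\lambda_j(\theta_{j+1}-\theta_j)=-\Lambda,\qquad w_je^{\lambda_j(\theta_j)}(\Lambda-1)(j\delta)^{-p}=\gamma_j .$$
As $\delta\to0$, $b_j\to b$. The contribution of $\lambda_j$ to (A.6) at step $j$ is $\gamma_j(j\delta,-1)$, which tends to $(0,-\gamma_j)$.

All other contributions of the far points are negligible. For $i\le3$,
$$\lambda_j(\theta_{i+1}-\theta_i)=(j-i)j^{-p}\delta^{1-p}(a_i-a_{i+1})-(i/j)^p\Lambda .$$
Since $p\ge2$, for small $\delta$ this is at least $\Lambda$ when $i<j$ and at most $-\Lambda$ when $i\ge j$. So $\lambda_j(\theta_i)\le\lambda_j(\theta_j)-\Lambda$ for $i\ne j$, $i\le4$. The form at $u=+1/(j\delta)$ obeys the same bound at all four points, because $b>0$. These contributions are therefore $O(\delta^{-p}e^{-\Lambda})$.

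The points $\pm\delta$ contribute $(-1,0)+o(1)$ at each step. The points $\pm1$ contribute the Newton equations of $e^a\cosh b$. Hence, uniformly in $v$, the eight equations (A.6) converge to
$$e^{a_j}(1+a_{j+1}-a_j)\cosh b=1,\qquad e^{a_j}(1+a_{j+1}-a_j)\sinh b=\gamma_j\qquad(j\le3),$$
$$e^{a_4}\{(1+a_1-a_4)\cosh b-2b\sinh b\}=1,\qquad e^{a_4}\{(1+a_1-a_4)\sinh b-2b\cosh b\}=0 .$$

*Step 2: the limiting system.* Put $x_j=a_j+\log\cosh b$ and $\varphi(t)=t-1+e^{-t}$. After multiplication by an invertible matrix that is continuous in $v$, the eight residuals become
$$e^{-x_4}-\frac{4b}{\sinh2b},\qquad x_1-x_4-2b\coth b+1,\qquad x_2-\varphi(x_1),\qquad x_3-\varphi(x_2),$$
$$\gamma_j-\tanh b\quad(j\le3),\qquad \varphi(x_3)-x_4 .$$
The first seven are triangular. Together with $b$, they form local coordinates for $v$. Where they vanish, the eighth is an analytic function $\Psi(b)$.

At $b=1$ we have $x_4<0$, since $\sinh2<4$. As $\varphi\ge0$, this gives $\Psi(1)>0$. At $b=1.3$ we have $x_4>0.25$ and $0<x_1<2.3$. Since $\varphi$ increases on $[0,\infty)$, it follows that $x_2<1.41$, $x_3<0.66$ and $\varphi(x_3)<0.18$. So $\Psi(1.3)<0$.

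Thus $\Psi$ changes sign at an isolated zero in $(1,1.3)$. There $x_4=\varphi(x_3)\ge0$ and $x_1>x_4+1$. Because $0<\varphi(t)<t$ for $t>0$, we get $a_1>a_2>a_3>a_4$. Also $\gamma_j=\tanh b>0$.

Choose a short interval for $b$ around this zero, and then sufficiently short intervals around zero for the other seven coordinates. On this box the strict Poincaré–Miranda conditions hold. They persist for the exact equations when $\delta$ is small. Fix such a $\delta$.

*Step 3: passage to polynomials.* Let $q$ be a monic polynomial of degree $p-1$ with simple real zeros $u_1,\dots,u_{p-1}$ placed symmetrically in $(-\delta,\delta)$. Replace $|u|^{p-1}$ by $|q(u)|$ in the ten forms, keeping $b_j$ and $w_j$ as the same functions of $v$. If the zeros are close enough to $0$, the sign conditions still hold.

At each of the ten points, choose the response by $1-2Y=\sigma\,\mathrm{sign}\,q(u)$. At each $u_k$, place one success and one failure, each of weight $W/2$. This adds $W\sum_k\cosh P(u_k)$ to the criterion.

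Let $L_k$ be the Lagrange polynomials of degree $p-2$ for the nodes $u_k$. Every $P$ can be written uniquely as
$$P(u)=q(u)(a+bu)+W^{-1}\sum_ky_kL_k(u).$$
The criterion is invariant under the involution $(\iota P)(u)=(-1)^{p-1}P(-u)$. This involution reverses $b$ and acts on $y$ by a signed permutation. We seek successive iterates $P_j$ with coordinates $(\theta_j,y^{(j)})$ and with $P_5=\iota P_1$. The unknowns are $v$ and $y^{(2)},\dots,y^{(5)}$.

Let $W\to\infty$ with $y$ bounded. In the directions $q$ and $uq$, the equations (A.6) converge uniformly to the two-parameter equations. In the direction $L_k$, the equation for step $j$ converges uniformly to
$$y_k^{(j+1)}+D_{jk}(v)=0,$$
where $D_{jk}$ is continuous. Let each coordinate of $y$ range over $[-C,C]$, with $C>\max|D_{jk}|$. For large $W$ the Poincaré–Miranda conditions hold for the whole system, which therefore has a solution.

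There are more than $p$ distinct design points, so the Hessian is positive definite and (A.6) determines the Newton step. Hence $P_1,\dots,P_4,\iota P_1,\dots,\iota P_4$ is a Newton orbit. Its eight points are distinct, because the $a_j$ are distinct and the $b_j$ are positive.

Finally, suppose $(1-2Y_i)P(U_i)\le0$ for all $i$. Then $P$ vanishes at every $u_k$, so $P=q(u)(a+bu)$. The points $\pm1$ and $\pm\delta$ give $a\pm b\le0$ and $a\pm\delta b\ge0$, which force $P=0$. The criterion is therefore coercive as well as strictly convex, and $\ell$ has a unique maximizer. ∎
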